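# Distributed Linear Solvers and Shuffled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $N$ independent linear equations is to be solved by $m$ machines, each holding some of the equations. Velasevic, Parasnis, Brinton and Azizan showed that Accelerated Projection-Based Consensus (APC) is fast when the machines' row spaces are nearly orthogonal. We ask what happens when the equations of an arbitrary system are simply dealt out at random. The answer is governed by an explicit number $\Phi_m$, built from three spectral quantities of the global system. Up to a logarithm, $\Phi_m$ is the condition number of APC below a critical number of machines, and that of a damped variant for every $m$. Using Kadison–Singer discrepancy, we prove that every system also has a nearly balanced assignment with condition number $O(\Phi_m)$, with no logarithm and no damping. This bound is optimal. On shuffled data, APC is at most quadratically faster than the Distributed Heavy-Ball Method (D-HBM), and it can attain this speed-up, but it can also be slower by a factor of order $N^{1/4}$. For square matrices with i.i.d. centered subgaussian entries, we show that the speed-up is asymptotically exactly $m/(m-1)$.

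**Key words.** distributed linear solvers, block Jacobi preconditioning, matrix discrepancy, random matrices

**MSC codes.** 65F10, 65F35, 68W15, 60B20

## 1. Introduction

Large linear systems are often solved by splitting the equations among machines that exchange one vector each per round. Two families of methods work this way. Gradient-based methods, such as D-HBM [3], treat $Ax=b$ as a least-squares problem, and their rate is set by the condition number $\kappa_0$ of $A^\top A$. Projection-based methods, such as block Cimmino [4] and APC [2], project onto the local solution sets. Their rate is set by the condition number of $S$, the sum of the orthogonal projectors onto the machines' row spaces.

Velasevic et al. [1] compared the two families through the *angular heterogeneity* $\theta_{\mathrm H}$, the smallest principal angle between the row spaces of two machines. For square systems they proved
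$$
\frac1{\sin^2\theta_{\mathrm H}}\le\kappa(S)\le\frac{1+(m-1)\cos\theta_{\mathrm H}}{1-(m-1)\cos\theta_{\mathrm H}},
$$
where the upper bound needs a positive denominator. This favors APC when the machines hold very different data. In their experiments, however, the rows are i.i.d., so the machines are statistically identical, and APC still wins. This raises the question that we study: *if the equations of an arbitrary system are shuffled among $m$ machines, how fast is APC?*

Earlier work does not answer it. The matrix $S$ has the spectrum of $AA^\top$ preconditioned by block Jacobi [4]. Hence $\kappa(S)\le m\kappa_0$ [5], and $\kappa(S)\le\kappa_0$ for two machines [6]. For unit rows, paving theorems [7, 8, 9] give partitions with $\kappa(S)=O(\kappa_0)$, but they bound the blocks separately and cannot detect a speed-up. The analyses in [10, 11] concern blocks that are redrawn at every iteration, and they evaluate fixed partitions on special matrices. For random data, the bulk spectrum of the related block correlation matrix is known [13], but it does not determine the condition number.

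Our approach is to work with $S^{-1}$. Although $S$ depends on the assignment in a complicated way, $S^{-1}=X^\top X$, where $X$ has one rank-one term per equation. That term depends only on where its equation is sent.

### 1.1. Summary of Contributions

1. ***A Law for Shuffled Data.*** For every system we give upper and lower bounds in terms of $\Phi_m$ that match up to one logarithm (Theorem 4.1). They apply to APC up to a critical number of machines, and to a damped variant for all $m$.
2. ***A Dimension-Free Assignment.*** Every system has a nearly balanced assignment with $\kappa(S)=O(\Phi_m)$ (Theorem 4.2). This improves the paving bound $O(\kappa_0)$ by as much as a square root.
3. ***Sharp Comparison with D-HBM.*** We find the range of $\kappa(S)/\kappa_0$ on shuffled data, up to a logarithm (Corollary 4.3). Section 5 gives matching examples for all of these bounds.
4. ***Exact Constants for Random Systems.*** For i.i.d. matrices we find the asymptotic speed-up, and for two machines the limiting law of $\theta_{\mathrm H}$ (Theorem 6.1). Neither requires Gaussian entries. This addresses two future directions listed in [1].

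*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, $e_i$ for coordinate vectors, and $\mathbf 1$ for the all-ones vector. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants, except in Section A.3.

## 2. Problem Formulation

### 2.1. The Setup

As in the original analysis of APC [2], the matrix $A$ has $N$ linearly independent rows $a_1^\top,\dots,a_N^\top$. By restricting to their span, we take $A$ to be square and invertible. Row scaling does not change $S$, so **we normalize $\|a_k\|=1$ and run D-HBM on the normalized system.** Put $G=AA^\top$ and $\kappa_0=\kappa(G)$.

Let $2\le m\le N$ and $p=N/m$. An *assignment* is a map $\pi:[N]\to[m]$. Machine $i$ holds the submatrix $A_i$ of rows with $\pi(k)=i$, which may be empty. A *shuffle* is an assignment whose values are independent and uniform. It is drawn once, before the solver starts.

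For an $N\times N$ matrix $H$, let $H_\pi$ be obtained by zeroing the entries $(k,l)$ with $\pi(k)\ne\pi(l)$. The map $H\mapsto H_\pi$ preserves the semidefinite order.

### 2.2. The Solvers and Their Rates

Each method below has optimal rate $1-2/(\sqrt\kappa+1)$ for a suitable $\kappa$, so its iteration count scales as $\sqrt\kappa$. For D-HBM, $\kappa=\kappa_0$ [3]. For APC, $\kappa=\kappa(S)$ [2], where
$$
S=\sum_iA_i^\top(A_iA_i^\top)^{-1}A_i=A^\top G_\pi^{-1}A\preceq mI .
$$

We also consider *damped APC*. This is the heavy-ball iteration in which machine $i$ returns $A_i^\top(A_iA_i^\top+I)^{-1}(A_ix-b_i)$. Such regularized projections are familiar from block Kaczmarz methods [14]. An iteration costs the same as one of APC, and the relevant matrix $\tilde S=A^\top(G_\pi+I)^{-1}A$ satisfies
$$
\tilde S^{-1}=S^{-1}+(A^\top A)^{-1}.\tag{2.1}
$$

For $W\succ0$, the extreme eigenvalues of $A^\top W^{-1}A$ are the extreme values of $y^\top Gy/y^\top Wy$. We use this throughout.

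## 3. Geometric Parameters of the Global System

**Definition 3.1 (Leave-One-Out Angles).** Let $\omega_k$ be the angle between $a_k$ and the span of the other rows, and let $\gamma_k=1/\sin^2\omega_k=(G^{-1})_{kk}$.

**Definition 3.2 (Shuffled Condition Number).** Set
$$
L=\lambda_{\max}(G),\qquad\alpha=\frac1{\lambda_{\min}(G)},\qquad\beta=\Big\|\sum_k\frac{a_ka_k^\top}{\sin^2\omega_k}\Big\|,
$$
and
$$
\Phi_m=\beta+\alpha\min\{m,L\}.
$$

None of these quantities depends on the assignment. We have $\kappa_0=\alpha L$, $1\le L\le N$ and $1\le\gamma_k\le\alpha$. Therefore
$$
L\le\beta\le\kappa_0,\qquad\Phi_m\le2\kappa_0 .
$$
The parameter $\beta$ is large when many rows are both aligned with a common direction and close to the span of the other rows.

Let $a_k^*$ be the $k$-th column of $A^{-1}$. Then
$$
\|a_k^*\|^2=\gamma_k,\qquad\sum_ka_ka_k^{*\top}=I,\qquad\Big\|\sum_ka_k^*a_k^{*\top}\Big\|=\alpha .
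$$
Expanding $S^{-1}=A^{-1}G_\pi A^{-\top}$ gives the identity behind our results:
$$
S^{-1}=\sum_{\pi(k)=\pi(l)}G_{kl}\,a_k^*a_l^{*\top}=X^\top X,\qquad X=\sum_k(e_{\pi(k)}\otimes a_k)\,a_k^{*\top}.\tag{3.1}
$$

## 4. Main Results

**Theorem 4.1 (Shuffled Data).** *Let $\pi$ be a shuffle, let $\delta\in(0,1)$, and put $\ell=\log(2N/\delta)$.*

*(a) With probability at least $\max\{1/17,\,1-66/m\}$, both $\kappa(S)$ and $\kappa(\tilde S)$ are at least $\Phi_m/288$, and every $W\succ0$ with $W=W_\pi$ satisfies*
$$
\kappa(A^\top W^{-1}A)\ge\tfrac14\max\{\alpha,\beta\}\ge\tfrac14\sqrt{\kappa_0}.
$$

*(b) With probability at least $1-\delta$,*
$$
\|S^{-1}\|\le C\ell\Big(\alpha+\frac\beta m\Big),\qquad\kappa(S)\le C\ell\,(\beta+m\alpha),\qquad\kappa(\tilde S)\le C\ell\,\Phi_m .
$$

*(c) $\mathbb E\,\lambda_{\max}(S)\le6pL$.*

The proof, given in Appendix A.1, has four steps.

1. A block-diagonal preconditioner must control both $G_\pi$ and $(G^{-1})_\pi$.
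2. A second-moment estimate on three test vectors gives (a).
3. We bound $X$ in (3.1), treating rows with small and large $\gamma_k$ differently.
4. We count the machines whose local blocks are ill-conditioned.

Thus $\Phi_m$ determines $\kappa(\tilde S)$ for every $m$, and $\kappa(S)$ for $m\lesssim L$, up to a logarithm. For two machines, $S$ has extreme eigenvalues $1\pm\cos\theta_{\mathrm H}$, so $\kappa(S)=\cot^2(\theta_{\mathrm H}/2)$. The angular heterogeneity of a random bisection is therefore $(\alpha+\beta)^{-1/2}$, up to a factor $O(\sqrt\ell)$ and with the stated probabilities.

A failure probability of order $1/m$ in (a) is unavoidable. If just one pair of rows is non-orthogonal, then $S=I$ with probability $1/m$.

The last claim in (a) says that no local preprocessing of shuffled equations gains more than a square root. For diagonal $W$, a bound of this kind is due to Jambulapati et al. [12]. Theorem 4.1 shows that it persists even for two random blocks.

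Our second result removes the logarithm and the damping by choosing the assignment.

**Theorem 4.2 (Balanced Assignments).** *For every $A$, every $m$ and every $\varepsilon\in(0,1]$, there is an assignment with at most $\lceil(1+\varepsilon)p\rceil$ equations per machine and*
$$
\kappa(S)\le C\varepsilon^{-2}\,\Phi_m .
$$

The proof, given in Appendix A.2, also has four steps.

1. We round the uniform fractional assignment by repeatedly halving each equation's list of candidate machines. The errors form a geometric series.
2. We apply this to (3.1), with an extra coordinate that counts equations.
3. We merge the resulting small groups into $m$ balanced ones.
4. When $m\gg L$, we use a known paving theorem instead.

### 4.1. Comparison of APC and D-HBM

**Corollary 4.3.** *For a shuffle,*
$$
c\min\Big\{\kappa_0,\ \max\Big\{\sqrt{m\kappa_0},\frac{\kappa_0}p\Big\}\Big\}\ \le\ \kappa(S)\ \le\ C\ell\,\kappa_0\min\Big\{m,\frac p\delta\Big\}.
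$$
*The first inequality holds with the probability in Theorem 4.1(a), and the second with probability at least $1-2\delta$.*

*Proof.* If $m\ge L$, then $\Phi_m\ge\kappa_0$. Otherwise $\Phi_m\ge L+m\kappa_0/L$, which is at least $\sqrt{m\kappa_0}$ and at least $\kappa_0/p$. This proves the lower bound.

If $m\le L$, part (b) gives $\kappa(S)\lesssim\ell\kappa_0$. If $m>L$, then $\beta/m\le\alpha$, so $\|S^{-1}\|\lesssim\ell\alpha$. Moreover, $\lambda_{\max}(S)\le\min\{m,6pL/\delta\}$ with probability at least $1-\delta$, by (c) and Markov's inequality. ∎

Table 1 summarizes the effect of the number of machines.

**Table 1.** Condition numbers on shuffled data, up to a logarithm. D-HBM has condition number $\kappa_0=\alpha L$ throughout.

| Number of machines | APC | Damped APC |
|---|---|---|
| $m\le\beta/\alpha$ | $\beta$ | $\beta$ |
| $\beta/\alpha\le m\le L$ | $m\alpha$ | $m\alpha$ |
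| $m\ge L$ | between $\kappa_0$ and $\kappa_0\min\{m/L,p\}$ | $\kappa_0$ |

In particular, on shuffled data damped APC matches the better of APC and D-HBM, up to a logarithm.

## 5. Illustrative Examples

Every positive definite matrix with unit diagonal is the matrix $G$ of some system, so it suffices to specify $G$.

**Example 1 (the largest speed-up).** Let $N$ be even. Let $u=\mathbf 1/\sqrt N$, and let $v\perp u$ have entries $\pm1/\sqrt N$. For $1\le s\le N$ and $t\ge1$, let $G$ be the multiple with unit diagonal of
$$
I+(s-1)uu^\top-(1-1/t)vv^\top .
$$
Then $\kappa_0=st$, $\alpha\le2t$, and $\beta\le s(1+t/N)\le s+t$. Given any target value $\kappa_0\ge m$, take $s=\min\{N,\sqrt{m\kappa_0}\}$ and $t=\kappa_0/s$. Then
$$
\beta+m\alpha\le4\max\{\sqrt{m\kappa_0},\ \kappa_0/p\}.
$$
By Theorem 4.1(b), the lower bound in Corollary 4.3 is attained up to a logarithm. Rescaling the rows does not help D-HBM here, because $u^\top Wu=v^\top Wv$ for every diagonal $W$.

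**Example 2 (the largest slow-down).** Take orthonormal vectors $e_0,e_j,f_j$ for $1\le j\le N/2$, and the pairs of rows
$$
e_j,\qquad\sqrt{1-2/N}\,e_j+(e_0+f_j)/\sqrt N .
$$
Row sums of $G$ give $L\le5/2$. A machine holding a whole pair has $e_0+f_j$ in its row space. Hence $e_0^\top Se_0\ge U/2$, where $U$ counts such machines.

The events that different machines hold a whole pair are pairwise negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. Also,
$$
\mathbb EU=m\big(1-(1-m^{-2})^{N/2}\big)\ge\tfrac14\min\{m,p\}.
$$
By (A.2) below, $\|S^{-1}\|\ge\alpha/4$ with probability at least $1-32/m$. Therefore
$$
\kappa(S)\gtrsim\kappa_0\min\{m,p\}
$$
with probability $1-O(1/\min\{m,p\})$. This matches the upper bound in Corollary 4.3 up to a logarithm. For $m=\sqrt N$, APC is slower than D-HBM by a factor of order at least $N^{1/4}$.

**Example 3 (the logarithm is needed).** Let $m$ be even, and let $G$ be the direct sum of $m^{m+1}$ copies of the $m\times m$ matrix $\frac12(I+\mathbf 1\mathbf 1^\top)$. Then $\beta+m\alpha\asymp\Phi_m\asymp m$.

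With probability at least $1-2e^{-m}$, some copy is split evenly between two machines, and some copy is spread over all $m$ machines. Let $W$ be $G_\pi$ or $G_\pi+I$. The $\pm1$ vector of the split has $y^\top Wy/y^\top Gy\ge m/2$. The indicator of the spread copy has $y^\top Gy/y^\top Wy\ge(m+1)/4$. So both condition numbers exceed $\Phi_m$ by a factor of order at least $m\asymp\log N/\log\log N$.

**Example 4 (Theorem 4.2 is optimal).** Let $m\ge12$, let $r\ge4$ be an integer, and let $a\ge t\ge2$. Choose a power of four $d\ge\max\{2r,a,m\}$. There are $r$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ [18]. Their Gram matrix is $rP$, where $P$ is a projector of rank $d$.

Let $G=G_1\oplus G_2$, with both blocks of size $rd$. Here $G_1=(1-1/t)rP+I/t$, and $G_2$ is the multiple with unit diagonal of $I-(1-1/a)\mathbf 1\mathbf 1^\top/(rd)$. Then
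$$
L\asymp r,\qquad\alpha\asymp a,\qquad\beta\asymp rt .
$$
Up to constants, this realizes every triple with $1\le L\le\beta\le\alpha L$.

Take any assignment with at most $3p=6rd/m$ rows per machine. Summing the squared entries of $P$ within machines gives
$$
\operatorname{tr}(PP_\pi)\le d(1/r+6/m)\le3d/4 .
$$
This and the load bound have three consequences.

- We have $(G^{-1})_\pi\preceq\kappa(S)G^{-1}$ by (A.1), and $G_1^{-1}\succeq t(I-P)$. Taking the trace against $P$ gives $td/4\le\kappa(S)\,d/\|G_1\|$, so $\kappa(S)\gtrsim rt$.
- We have $\lambda_{\max}(S)\ge\operatorname{tr}(PG_1)/\operatorname{tr}(P(G_1)_\pi)\ge\|G_1\|/(2+6r/m)\gtrsim\min\{m,r\}$.
- Testing on $\mathbf 1$ in the second block gives $\|S^{-1}\|\ge a(1-6/m)\ge a/2$.

Hence every such assignment has $\kappa(S)\gtrsim\Phi_m$.

## 6. Random Systems

We now turn to the model used in the experiments of [1], with general entries. Let $B=\mu\mathbf 1\mathbf 1^\top+Y$ be $n\times n$, where $\mu$ is fixed. The entries of $Y$ are i.i.d. copies of a fixed subgaussian variable with mean $0$ and variance $1$. Let $n=mp$ with $m=m(n)\ge2$, and give each machine $p$ consecutive rows. We write $\sim$ when a ratio tends to $1$ in probability as $n\to\infty$.

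**Theorem 6.1 (Exact Speed-Up).** *If $\mu=0$, or if $m\to\infty$, then*
$$
\sqrt{\frac{\kappa(B^\top B)}{\kappa(S)}}\ \sim\ \frac m{m-1}\sqrt{\frac{1+p\mu^2}{1+\mu^2}} .
$$
*If $\mu=0$, then for every $t>0$,*
$$
\mathbb P\big((1-\tfrac1m)\,n^2\lambda_{\min}(S)>t\big)\to e^{-t/2-\sqrt t}.
$$
*In particular, for $\mu=0$ and $m=2$, we have $\mathbb P(n\theta_{\mathrm H}>s)\to e^{-s^2/8-s/2}$ for every $s>0$.*

The proof is in Appendix A.3. Since the rows are exchangeable, the fixed partition may be replaced by a random one. Identity (3.1) then ties $\lambda_{\min}(S)$ to the smallest singular value of the same matrix $B$.

**Key Inferences.**

1. With centered entries, APC halves the iteration count on two machines, and its advantage fades as $m$ grows. This explains the trend observed in [1].
2. With a nonzero mean, the speed-up is of order $\sqrt p$. This explains the stronger advantage observed there for $\mu=1$, and it is the largest order allowed by Corollary 4.3.
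3. In every case covered by the theorem, the proof shows that $\kappa(S)$ grows at least like $n^2$. The rate of APC is therefore not bounded away from $1$.

## 7. Conclusion and Future Directions

Projection-based solvers can beat gradient methods even when the data are placed at random. The gain is measured by $\Phi_m$. It is at most quadratic, and it falls to a constant factor once there are $L$ machines. Beyond that point projections can be harmful, and damping or a better assignment removes the harm.

Several cases remain open. We have not treated overdetermined systems, exact balance in Theorem 4.2, or $\mu\ne0$ with fixed $m$ in Theorem 6.1. Theorem 4.2 is an existence result. Recent polynomial-time Kadison–Singer algorithms [26] make it natural to ask whether its assignment can be found faster than the system can be solved.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

**Step 1.** Let $W=W_\pi\succ0$ and $\kappa=\kappa(A^\top W^{-1}A)$. Rescale $W$ so that $W\preceq G\preceq\kappa W$. Then $G_\pi\preceq\kappa W$ and $(G^{-1})_\pi\preceq W^{-1}$. Hence
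$$
G_\pi\preceq\kappa G,\qquad(G^{-1})_\pi\preceq\kappa G^{-1}.\tag{A.1}
$$

**Step 2.** Let $H\succeq0$, and let $z$ satisfy $\sum_kz_k^2H_{kk}=1$. For $k<l$, the indicators of $\pi(k)=\pi(l)$ are pairwise independent with mean $1/m$. Since $H_{kl}^2\le H_{kk}H_{ll}$, the variable $Q=z^\top H_\pi z$ satisfies
$$
\mathbb EQ=1-\frac1m+\frac{z^\top Hz}m\ge\frac12,\qquad\operatorname{Var}Q\le\frac4m\sum_{k<l}z_k^2z_l^2H_{kl}^2\le\frac2m .
$$
Cantelli's inequality gives
$$
\mathbb P(Q<1/4)\le32/(m+32).\tag{A.2}
$$

Let $y$ and $u$ be unit eigenvectors of $G$ for $1/\alpha$ and $L$. With $\Gamma=\operatorname{diag}(\gamma_k)$ we have $\beta=\lambda_{\max}(\Gamma^{1/2}G\Gamma^{1/2})$. So there is a vector $z$ with $z^\top\Gamma z=1$ and $z^\top G^{-1}z=1/\beta$. Define
$$
Q_1=y^\top G_\pi y,\qquad Q_2=z^\top(G^{-1})_\pi z,\qquad Q_3=u^\top G_\pi u .
$$
By (A.1), $\kappa\ge\max\{\alpha Q_1,\beta Q_2\}$ for every admissible $W$.

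By (A.2) and Chebyshev's inequality, with probability at least $1-66/m$ we have $Q_1,Q_2\ge1/4$ and $Q_3\le2+L/m$. On this event, for $W=G_\pi$ or $W=G_\pi+I$,
$$
\kappa\ge\frac{u^\top Gu}{u^\top Wu}\cdot\frac{y^\top Wy}{y^\top Gy}\ge\frac{\alpha L}{4(3+L/m)}\ge\frac{\alpha\min\{m,L\}}{16}.
$$
Together with $\kappa\ge\beta/4$, this gives $\kappa\ge\Phi_m/20$.

If $1-66/m<1/17$, then $m\le71$, so $\Phi_m\le72\max\{\alpha,\beta\}$. In this case apply (A.2) to just one of $Q_1,Q_2$. With probability at least $1/17$, every admissible $W$ then has $\kappa\ge\frac14\max\{\alpha,\beta\}\ge\Phi_m/288$. Finally, $\alpha\beta\ge\kappa_0$, which completes (a).

**Step 3.** We use two inequalities for independent random matrices $Z_k$ [15].

- *Bernstein.* Suppose the $Z_k$ are centered, of size $d_1\times d_2$ and of norm at most $R$, and that $\|\sum\mathbb EZ_kZ_k^\top\|,\|\sum\mathbb EZ_k^\top Z_k\|\le v$. Then $\mathbb P(\|\sum Z_k\|\ge t)\le(d_1+d_2)\exp\big(-\frac{t^2/2}{v+Rt/3}\big)$.
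- *Chernoff.* If $0\preceq Z_k\preceq I_d$, then $\mathbb P(\|\sum Z_k\|\ge t)\le d\,2^{-t}$ for $t\ge2e\|\sum\mathbb EZ_k\|$.

Put $K=\alpha+\beta/m$. Call $k$ *heavy* if $\gamma_k>\alpha/\ell$, and *light* otherwise. Split $X=X_h+X_l$ accordingly.

The matrix $X_l-\mathbb EX_l$ is a sum of independent terms $(\xi_k\otimes a_k)a_k^{*\top}$, where $\xi_k=e_{\pi(k)}-\mathbf 1/m$. We have $\|\xi_k\|\le1$ and $\mathbb E\xi_k\xi_k^\top\preceq I/m$. So the two variances are at most $\beta/m$ and $\alpha$, and we may take $R=\sqrt{\alpha/\ell}$. Bernstein's inequality gives
$$
\|X_l-\mathbb EX_l\|\le3\sqrt{K\ell}
$$
except with probability $2N^2e^{-2\ell}\le\delta/2$.

For the heavy rows, $\|\sum_{k\text{ heavy}}a_ka_k^\top\|\le\beta\ell/\alpha$. Write $X_h=FA^{-\top}$, where column $k$ of $F$ is $e_{\pi(k)}\otimes a_k$ for heavy $k$ and zero otherwise. The matrix $FF^\top$ is block diagonal, with one block per machine. Chernoff's inequality and a union bound give
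$$
\|F\|^2\le\frac{2e\beta\ell}{m\alpha}+3\ell
$$
except with probability $N^22^{-3\ell}\le\delta/2$. Hence $\|X_h\|^2\le\alpha\|F\|^2\lesssim K\ell$. Also $\|\mathbb EX_h\|^2\le\alpha\|\mathbb EF\|^2\le\beta\ell/m$, and $\mathbb EX=(\mathbf 1/m)\otimes I$ has norm at most $1$.

The triangle inequality now gives $\|S^{-1}\|=\|X\|^2\lesssim K\ell$. The bound on $\kappa(S)$ follows from $S\preceq mI$. By (2.1), $\|\tilde S^{-1}\|\lesssim K\ell$ and $\|\tilde S\|\le\min\{m,L\}$. Since $K\min\{m,L\}\le\Phi_m$, this proves (b).

**Step 4.** Call machine $i$ *bad* if $\|A_iA_i^\top-I\|_F>1/2$. By Markov's inequality, this has probability at most $4m^{-2}\sum_{k\ne l}G_{kl}^2\le4NL/m^2$. The projector of any other machine is at most $2A_i^\top A_i$. So $\lambda_{\max}(S)$ is at most $2L$ plus the number of bad machines, and its mean is at most $2L+4pL\le6pL$. ∎

### A.2. Proof of Theorem 4.2

We use two results from the theory surrounding the Kadison–Singer problem [8].

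- *Signing* (Kyng, Luh and Song [16]). For any finite family of vectors $w_t$, there are signs $\epsilon_t$ with $\|\sum\epsilon_tw_tw_t^\top\|\le4\|\sum\|w_t\|^2w_tw_t^\top\|^{1/2}$.
- *Paving* (Bownik, Casazza, Marcus and Speegle [9, Section 6]). Unit vectors whose Gram matrix has norm $L$ can be split into at most $C_0L$ classes, each with Gram spectrum in $[1/2,3/2]$. Here $C_0$ is an absolute constant.

**Step 1.** Rounding by repeated halving goes back to [17]. Here we give every pair of candidate machines its own sign, which avoids a loss of $\log m$.

**Lemma A.1.** *Let $M$ be a power of two. Let $u_k$ and $v_k\ne0$, for $k\in[N]$, be vectors with $\|u_k\|\le1$, and put $s_k=\|v_k\|$. Suppose that*
$$
\Big\|\sum_kv_kv_k^\top\Big\|\le1,\qquad\Big\|\sum_ks_k^2u_ku_k^\top\Big\|\le M .
$$
*Then there is a map $\sigma:[N]\to[M]$ with*
$$
\Big\|\sum_k\big((e_{\sigma(k)}-\mathbf 1/M)\otimes u_k\big)v_k^\top\Big\|\le C,\qquad\max_i\Big\|\sum_{\sigma(k)=i}s_k^2u_ku_k^\top\Big\|\le C .
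$$

*Proof.* Note that $s_k\le1$. Write $M=2^J$. For $j=J,\dots,0$ we construct sets $T_k^j\subseteq[M]$ of size $2^j$, starting from $T_k^J=[M]$. Let $x_k^j$ be the uniform probability vector on $T_k^j$, and define
$$
X_j=\sum_k(x_k^j\otimes u_k)v_k^\top,\qquad R_j=\sum_ks_k^2\operatorname{diag}(x_k^j)\otimes u_ku_k^\top,\qquad b_j=\max\{1,\|R_j\|\}.
$$
By hypothesis, $b_J=1$.

Given $j\ge1$, split each $T_k^j$ into pairs. For each triple $t=(k,i,i')$ in which $\{i,i'\}$ is one of these pairs, set
$$
w_t=\Big(s_k^{1/2}(e_i-e_{i'})\otimes u_k,\ \ s_k^{-1/2}v_k,\ \ s_k^{3/2}(e_i+e_{i'})\otimes u_k\Big).
$$
Then $\|w_t\|^2\le5s_k$. Since $(e_i\pm e_{i'})(e_i\pm e_{i'})^\top\preceq2(e_ie_i^\top+e_{i'}e_{i'}^\top)$, the three diagonal blocks of $\sum_ts_kw_tw_t^\top$ have norms at most $2^{j+1}b_j$, $2^{j-1}$ and $2^{j+1}b_j$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. The signing theorem therefore gives signs with
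$$
\Big\|\sum_t\epsilon_tw_tw_t^\top\Big\|\le20\sqrt{2^jb_j}.
$$

Form $T_k^{j-1}$ by keeping $i$ when $\epsilon_t=1$ and $i'$ otherwise. Then $x_k^{j-1}-x_k^j=2^{-j}\sum\epsilon_t(e_i-e_{i'})$, where the sum is over the pairs of $T_k^j$. Thus $X_{j-1}-X_j$ is $2^{-j}$ times the $(1,2)$ block of the signed sum. Likewise, $R_{j-1}-R_j$ is $2^{-j}$ times the symmetric part of its $(1,3)$ block. Both differences have norm at most $20\cdot2^{-j/2}\sqrt{b_j}$.

It follows that $\sqrt{b_{j-1}}\le\sqrt{b_j}+10\cdot2^{-j/2}$, so $\sqrt{b_j}\le26$ for all $j$. Summing the differences gives $\|X_0-X_J\|\le1300$. Take $\sigma(k)$ to be the element of $T_k^0$. ∎

**Step 2.** Let $M\le N$ be a power of two. Put $K=\alpha+\beta/M$ and $h=M/N$, and define
$$
v_k=\frac1{\sqrt2}\Big(\frac{a_k^*}{\sqrt K},\ \sqrt h\,e_k\Big),\qquad u_k=\Big(\frac{a_k}{\sqrt2},\ \frac{\sqrt h}{2s_k}\Big).
$$
Here $s_k^2=\frac12(\gamma_k/K+h)\ge h/2$, so $\|u_k\|\le1$. Moreover,
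$$
\Big\|\sum v_kv_k^\top\Big\|\le\frac{\alpha/K+h}2\le1,\qquad\Big\|\sum s_k^2u_ku_k^\top\Big\|\le\frac{\beta/K+hL+hN}4\le M .
$$

Apply Lemma A.1. The matrix in its first conclusion contains the submatrix $(X-(\mathbf 1/M)\otimes I)/(2\sqrt K)$, where $X$ is as in (3.1) for $\sigma$. The last diagonal entry in its second conclusion is $h|\sigma^{-1}(i)|/4$. Hence, for an absolute constant $C_1\ge1$,
$$
G_\sigma\preceq C_1(\alpha+\beta/M)\,G,\qquad\max_i|\sigma^{-1}(i)|\le C_1N/M .\tag{A.3}
$$

**Step 3.** Let $M$ be the least power of two that is at least $C_1m/\varepsilon$.

If $M>N$, take any assignment with loads at most $\lceil p\rceil$. Then $G_\pi\preceq2pI\preceq2p\alpha G$, so $\kappa(S)\le2N\alpha\le2M\alpha$.

If $M\le N$, the groups in (A.3) have size at most $\varepsilon p$. Sort them by decreasing size and deal them cyclically to the $m$ machines. Any two loads differ by at most $\varepsilon p$, so each is at most $(1+\varepsilon)p$. Each machine gets at most $2M/m$ groups, so $G_\pi\preceq(2M/m)G_\sigma$ by Cauchy–Schwarz. With $S\preceq mI$, this yields $\kappa(S)\le2C_1(M\alpha+\beta)$.

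In both cases $\kappa(S)\lesssim\beta+m\alpha/\varepsilon$. This proves the theorem when $m\le2C_0L/\varepsilon$.

**Step 4.** Suppose $m>2C_0L/\varepsilon$. Cut each class of the paving theorem into pieces of size $\lceil(1+\varepsilon)p\rceil$ and at most one smaller piece. There are at most $m/(1+\varepsilon)+C_0L\le m$ pieces, so each can have its own machine. Then $\frac12I\preceq G_\pi\preceq\frac32I$, and $\kappa(S)\le3\alpha L\le3\Phi_m$. ∎

### A.3. Proof of Theorem 6.1

Constants may now depend on $\mu$, on the law of the entries and, in Step 4, on $m$. By passing to subsequences, we may assume that $m$ is fixed or tends to infinity.

The matrix $B$ is invertible with probability tending to $1$ [25]. Its squared row norms are uniformly $\sim n(1+\mu^2)$. Let $A$ be $B$ with normalized rows. Then $\kappa(B^\top B)\sim\kappa_0$. Since $\|Y\|\sim2\sqrt n$ [22], we have $L\sim4$ if $\mu=0$, and $L\sim n\mu^2/(1+\mu^2)$ otherwise.

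**Step 1 (the trace of the inverse).** Write singular values in increasing order, $s_1\le s_2\le\cdots$. The bound of Rudelson and Vershynin [20], applied to $n-j+1$ columns of $Y$, gives
$$
\mathbb P\big(s_j(Y)\le\eta j/\sqrt n\big)\le(C\eta)^j+e^{-cn}\qquad(\eta>0).
$$
A union bound yields $\sum_js_j(Y)^{-2}=O_P(n)$. Wei [21] proved that $\mathbb P(s_j(Y)>Ctj/\sqrt n)\le e^{-ctj}$ for $t>1$, so $s_2(Y)=O_P(n^{-1/2})$.

Since $B-Y$ has rank at most one, $s_{j+1}(B)\ge s_j(Y)$ and $s_1(B)\le s_2(Y)$. Consequently,
$$
\operatorname{tr}G^{-1}=O_P(\alpha),\qquad1/\alpha=O_P(n^{-2}).\tag{A.4}
$$

**Step 2 (the smallest eigenvalue).** By exchangeability, we may use a uniformly random partition into $m$ sets of size $p$, independent of $B$. Condition on $B$. Let $\chi_{kl}$ indicate that rows $k\ne l$ share a machine. Its mean is $q=(p-1)/(n-1)\le1/m$.

The vector $(\chi_{kl}-q)_{k<l}$ lies in the space of functions on pairs whose sum at each vertex is zero. For $n\ge4$, this space is an irreducible representation of the symmetric group, of dimension $n(n-3)/2$. The covariance matrix is symmetric and invariant under permutations, so it is a scalar on this space. Taking traces, that scalar is $q(1-q)(n-1)/(n-3)\le3/m$.

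Put $\nu=\max_{k\ne l}|G_{kl}|$. In (3.1), the coefficient of $\chi_{kl}$ has squared Frobenius norm at most $4\nu^2\gamma_k\gamma_l$. Therefore
$$
\mathbb E_\pi\big\|S^{-1}-qI-(1-q)(A^\top A)^{-1}\big\|_F^2\le\frac{6\nu^2}m\,(\operatorname{tr}G^{-1})^2 .
$$
We always have $\nu\le1$. If $\mu=0$, then $\nu=O_P(\sqrt{\log n/n})$ by the scalar Bernstein inequality. So $\nu^2/m\to0$ in probability in both cases of the theorem, and (A.4) gives
$$
\|S^{-1}\|\sim(1-1/m)\,\alpha .\tag{A.5}
$$

**Step 3 (the largest eigenvalue when $m\to\infty$).** The $n\times(p+1)$ matrix $[\mathbf 1,\,Y_i^\top]$ has independent isotropic subgaussian rows. Its singular values lie within $C\sqrt{p+1}+t$ of $\sqrt n$, except with probability $2e^{-ct^2}$ [22, Theorem 5.39]. Take $t=n^{1/4}$ and use $p=o(n)$. Uniformly in $i$ and $y\ne0$,
$$
\|B_i^\top y\|^2\sim n\big(\|y\|^2+\mu^2(\mathbf 1^\top y)^2\big).
$$
Thus $\lambda_{\max}(S)\sim\|T^{-1/2}B\|^2/n$, where $T=I_m\otimes(I_p+\mu^2\mathbf 1\mathbf 1^\top)$.

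If $\mu=0$, this tends to $4$. If $\mu\ne0$, the rank-one part of $T^{-1/2}B$ has squared norm $n^2\mu^2/(1+p\mu^2)\gg n$, while the rest has squared norm $O_P(n)$. In both cases,
$$
\frac L{\lambda_{\max}(S)}\sim\frac{1+p\mu^2}{1+\mu^2}.\tag{A.6}
$$

**Step 4 (the largest eigenvalue when $m$ is fixed and $\mu=0$).** We claim that
$$
\lambda_{\max}(S)\sim4(m-1)/m .\tag{A.7}
$$
For $m=2$, this follows from $\lambda_{\max}(S)=2-\lambda_{\min}(S)$, (A.4) and (A.5).

Let $m\ge3$. By the Bai–Yin law [22], with probability tending to $1$, the rows of any two machines form a matrix with singular values in $[c\sqrt n,C\sqrt n]$. We work on this event. The angle between any two local row spaces is then bounded below, so $\lambda_{\max}(S)\in[1,m-c']$ for some $c'>0$.

First suppose the entries are Gaussian. We have $S=\sum_if(B_i^\top B_i/n)$ for a fixed continuous function $f$, and $B$ is an $m\times m$ array of independent square Gaussian matrices. By Schultz's strong convergence theorem [23], a self-adjoint polynomial with matrix coefficients in such normalized matrices and their transposes has asymptotically no eigenvalues away from the support of its limiting spectral law. Polynomial approximation of $f$ extends this to $S$. The $m$ projectors are independent and orthogonally invariant, hence asymptotically free. So the limiting law is the $m$-fold free convolution of Bernoulli$(1/m)$, whose support is $[0,4(m-1)/m]$ (see [13, 27]). This proves (A.7) for Gaussian entries.

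For general entries, let $Z=n^{-1/2}\operatorname{diag}(B_1,\dots,B_m)$ and $E_\lambda=(\lambda I_m-\mathbf 1\mathbf 1^\top)\otimes I_n$. For $\lambda\in[1,m-c']$, define
$$
H(\lambda)=\begin{pmatrix}0&Z\\Z^\top&-E_\lambda^{-1}\end{pmatrix}
=\begin{pmatrix}I&-ZE_\lambda\\0&I\end{pmatrix}\begin{pmatrix}ZE_\lambda Z^\top&0\\0&-E_\lambda^{-1}\end{pmatrix}\begin{pmatrix}I&-ZE_\lambda\\0&I\end{pmatrix}^{\!\top}.
$$
Here $ZE_\lambda Z^\top=\lambda ZZ^\top-BB^\top/n$. The triangular factors, $E_\lambda$ and $ZZ^\top$ are bounded and have bounded inverses. Hence $s_1(H(\lambda))$ is within constant factors of the distance from $\lambda$ to the spectrum of $S$.

We now apply the universality theorem of Brailovskaya and van Handel [24, Section 2.2.1]. Let $H=H_0+\sum H_j$ be a symmetric $d\times d$ matrix, with $H_0$ deterministic and the $H_j$ independent and centered. Set
$$
\sigma^2=\|\mathbb E(H-H_0)^2\|,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E\big(v^\top(H-H_0)w\big)^2,\qquad\bar R^2=\mathbb E\max_j\|H_j\|^2 .
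$$
If $\bar R\log^3d\lesssim\sigma$, the expected Hausdorff distance between the spectrum of $H$ and that of the Gaussian matrix with the same mean and covariance is $O(\sigma_*\sqrt{\log d}+\bar R^{1/6}\sigma^{5/6}\log d)$.

For $H(\lambda)$ we have $d=(m+1)n$, $\sigma=1$, $\sigma_*=O(n^{-1/2})$ and $\bar R=O(\sqrt{\log n/n})$. So $s_1(H(\lambda))$ differs from its Gaussian counterpart by $o_P(1)$ for each fixed $\lambda$. Both are Lipschitz in $\lambda$ with a deterministic constant, so this holds uniformly on $[1,m-c']$. Evaluate at the largest eigenvalue of $S$ in either model. The other model then has an eigenvalue within $o_P(1)$ of it. Hence the two largest eigenvalues differ by $o_P(1)$, which proves (A.7).

**Step 5 (conclusion).** The formula for the speed-up follows from (A.5), (A.6) and (A.7). For $\mu=0$, (A.5) reads
$$
(1-1/m)\,n^2\lambda_{\min}(S)\sim n\,s_1(B)^2 .
$$
Tao and Vu [19] proved that $\mathbb P(n\,s_1(B)^2>t)\to e^{-t/2-\sqrt t}$, extending Edelman's Gaussian result. Finally, for $m=2$ we have $\lambda_{\min}(S)=1-\cos\theta_{\mathrm H}\sim\theta_{\mathrm H}^2/2$, and we take $t=s^2/4$. ∎
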